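# Voronoi Second Moments Are Averages of Delaunay Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**—The mean squared error of nearest-point quantization is shown to be an exact average of the mean squared error of optimal unbiased rounding. This holds for every lattice and periodic point set in every dimension $n$, and the average is taken over metrics that are squeezed in a random plane. For lattices, the unbiased error is piecewise linear in the Gram matrix, and a differential operator of order $n$ recovers it from the normalized second moment (NSM). It follows that no two full-dimensional phases share an NSM formula. In the space of all Gram matrices, the NSM is exactly $r$ times continuously differentiable across a phase boundary whose normal is a matrix of rank $r$. Within a parametric family it can be smoother, and even analytic across a phase change.

## I. Introduction

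The quality of a lattice quantizer is measured by its *normalized second moment* (NSM), a scale-free form of the mean squared rounding error [1, Ch. 2]. As a function of the Gram matrix, the NSM obeys one formula in each *phase*, i.e., in each region where the Voronoi tiling keeps its combinatorial structure. Exact optimization therefore proceeds one phase at a time.

Barnes and Sloane found the three-dimensional formula in 1983 and used it to prove that the body-centered cubic lattice is optimal [2]. The four-dimensional formulas go back to Velásquez Soto and Zimmermann (see [3]). Liu rederived them in 2026 in his proof that $D_4$ is optimal, by computing corrections that vanish to third order on the phase boundaries [3]. In higher dimensions, formulas have been computed for parametric families of lattices [4], [5] and of periodic sets [6].

These formulas join remarkably smoothly. For finite point sets, quantization error is known to have two continuous derivatives in the positions of the points [7]. Allen and Agrell, however, found that neighboring formulas in a nine-dimensional family differ only at ninth or tenth order, and they suspected a geometric reason [4, Sec. 4]. Pook-Kolb, Agrell, and Allen found two phases of a 13-dimensional family, with volume $V$, whose NSMs differ by a constant times

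$$(8a_2^2-83a_3^2+76)^{14}/V^{2+2/13}. \tag{1}$$

The NSM of that family thus has exactly 13 derivatives on the boundary [5]. This is how a 13-fold integral of a piecewise linear function behaves. We ask whether the NSM really is such an integral, and of what.

It is, and the integrand is the error of another quantizer. Let $E(A)$ be the mean squared error of nearest-point rounding for the Gram matrix $A$. Let $D(A)$ be the least mean squared error of a randomized rounding rule that is unbiased at every input. For lattices, $D$ is linear in each phase. Our main result is

$$E(A)=\big\langle D(A-W^TW)\big\rangle_W, \tag{2}$$

where $W$ is uniformly distributed over all real $2\times n$ matrices for which $A-W^TW$ is positive definite. The average is undone by Cayley's operator, the determinant of the matrix $\partial$ of partial derivatives:

$$\det(\partial)\,\big[E(A)\det A\big]=\frac{(n+1)!}{2^n}\,D(A). \tag{3}$$

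Unbiased rounding was studied as *dual quantization* by Pagès and Wilbertz [8], [9], building on the optimality of Delaunay interpolation [10]. They recorded that $D\ge E$, and that the optimal errors have the ratio 2 in one dimension. We know of no earlier identity between the two errors for $n\ge2$.

We first prove (2), for all periodic point sets. It gives $D\ge\frac{n+3}{n+1}E$ and, for $n\ge3$, the exact ratio of the mean errors of a random lattice. We then use (3) to identify a full-dimensional phase from its NSM formula, and to find the exact smoothness of the NSM, as a function of the whole Gram matrix, near every lattice. For parametric families we give a sufficient condition for pure powers such as (1).

## II. Lattice Definitions

### A. Basic notions

Vectors are rows, $A[x]\triangleq xAx^T$, and $A\succ0$ means that $A$ is positive definite. A lattice with generator matrix $B$ is represented by $\mathbb Z^n$ with the metric $A=BB^T$. More generally, a *periodic set* $X$ is a nonempty finite union of cosets of $\mathbb Z^n$ in $\mathbb R^n$. We define

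$$E(A)\triangleq\int_{[0,1]^n}\min_{u\in X}A[u-x]\,dx,\qquad F(A)\triangleq E(A)\det A. \tag{4}$$

For $X=\mathbb Z^n$, the Voronoi region $\Omega$ is the set of $x$ for which $u=0$ is a minimizer. The NSM is $G=F/(nV^{2+2/n})$ with $V^2=\det A$, so $G$ and $F$ are equally smooth.

### B. Delaunay cells and unbiased rounding

An unbiased rule rounds $x$ to $u\in X$ with probability $p_u$, where $p$ is finitely supported and $\sum p_uu=x$. The least mean squared error is the *Delaunay second moment*

$$D(A)\triangleq\int_{[0,1]^n}\min_p\sum_{u\in X}p_u\,A[u-x]\,dx. \tag{5}$$

Being an integral of minima of linear functions, $D$ is concave.

We also need weights. For a $\mathbb Z^n$-periodic function $\phi\colon X\to\mathbb R$, define $E(A,\phi)$ and $D(A,\phi)$ by replacing $A[u-x]$ with $A[u-x]+\phi(u)$. Let $N(c)$ be the set of $u\in X$ that minimize $A[u-c]+\phi(u)$. The convex hulls of the sets $N(c)$, of all dimensions, are the *Delaunay cells*. They form a periodic face-to-face subdivision of $\mathbb R^n$ [11]. We call $(A,\phi)$ *generic* if every $N(c)$ is affinely independent.

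Every $p$ with mean $x$ satisfies

$$\sum p_uA[u-x]=\sum p_uA[u-c]-A[x-c].$$

Hence, if $x$ lies in the convex hull of $N(c)$, then $p$ is optimal exactly when it is supported on $N(c)$. In the generic case, the optimal $p$ is unique and consists of the barycentric coordinates of $x$ in its Delaunay simplex.

### C. Circuits

A *circuit* is a minimal affinely dependent set. If its dimension is $k\ge1$, it has $k+2$ points. It carries nonzero coefficients $\lambda_u$, unique up to scale, with $\sum\lambda_u=0$ and $\sum\lambda_uu=0$. The matrix $R_\lambda\triangleq\sum\lambda_uu^Tu$ satisfies

$$\operatorname{rank}R_\lambda=k. \tag{6}$$

Indeed, the form $\sum\lambda_uf(u)g(u)$ is nondegenerate on the functions on the circuit. The affine functions are the orthogonal complement of the constants. The form is therefore nondegenerate on the $k$-dimensional space of affine functions modulo constants, which gives (6).

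If a circuit lies in some $N(c)$, then $A[u]+\phi(u)$ is affine on it, so that

$$\operatorname{tr}(R_\lambda A)+\sum\lambda_u\phi(u)=0. \tag{7}$$

### D. Phases

Let $X=\mathbb Z^n$ and $\phi=0$. A *phase* is the set of all $A\succ0$ with a given Delaunay subdivision. We use the following facts from Voronoi's reduction theory [12].

The phases are relatively open polyhedral cones, and they form a locally finite face-to-face decomposition of the positive definite cone. A phase is open, i.e., full-dimensional, exactly when its subdivision is a triangulation. For small $H$, the subdivision of $A+H$ refines that of $A$: each cell is subdivided by the lower convex hull of its vertices lifted to the heights $H[u]$.

A *wall* is a phase of codimension one. It separates two open phases and lies in a hyperplane $\operatorname{tr}(RA)=0$ with $R$ symmetric. We call $\operatorname{rank}R$ the *rank of the wall*.

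In an open phase $P$, the optimal unbiased rule does not depend on $A$. If $M_P$ is the covariance matrix of its error, then

$$D(A)=\operatorname{tr}(M_PA),\qquad A\in P. \tag{8}$$

Also, $F$ agrees on $P$ with a homogeneous polynomial $F_P$ of degree $n+1$. This is familiar from [2]–[5], and a proof for all $n$ is included in Appendix A.

## III. Averaging Over Squeezed Metrics

In this section, $X$ is any periodic set. We compare volumes first and then integrate with respect to the weights.

### A. The averaging measure

Let $\mathcal W(A)\triangleq\{W\in\mathbb R^{2\times n}\colon A-W^TW\succ0\}$, and let $\langle\cdot\rangle_W$ denote the uniform average over this set. For a single row $w$ and $s\ge0$, the identity $\det(A-w^Tw)=(1-A^{-1}[w])\det A$ gives

$$\int_{A-w^Tw\succ0}\det(A-w^Tw)^s\,dw=\frac{\pi^{n/2}\,\Gamma(s+1)}{\Gamma(s+1+n/2)}(\det A)^{s+1/2}.$$

Applying this to both rows and using the duplication formula yields

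$$\int_{\mathcal W(A)}\det(A-W^TW)^s\,dW=\frac{(2\pi)^n\,\Gamma(2s+2)}{\Gamma(2s+n+2)}(\det A)^{s+1}. \tag{9}$$

In particular,

$$\operatorname{vol}\mathcal W(A)=\frac{(2\pi)^n}{(n+1)!}\det A. \tag{10}$$

Each row has a density proportional to $(1-A^{-1}[w])^{1/2}$, whose covariance matrix is $A/(n+3)$. Therefore,

$$\langle A-W^TW\rangle_W=\frac{n+1}{n+3}A. \tag{11}$$

### B. Random points on circles

Let $J\subset\mathbb R^n$ be countable, and assign a number $s_u>0$ to each $u\in J$. For a basis $\sigma\subseteq J$ of $\mathbb R^n$, let $\Delta_\sigma$ be its absolute determinant. Let $W_\sigma$ be the random $2\times n$ matrix for which the planar vectors $uW_\sigma^T$, $u\in\sigma$, have squared lengths $s_u$ and independent uniform angles $\theta_u$. Set

$$\mu_\sigma(s)\triangleq\Pr\big\{\|uW_\sigma^T\|^2<s_u\ \text{ for all }u\in J\setminus\sigma\big\}.$$

A linear change of variables followed by polar coordinates shows that, for measurable $g\ge0$,

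$$\int_{\mathbb R^{2\times n}}g(W)\,dW=\frac{\pi^n}{\Delta_\sigma^2}\int_{(0,\infty)^\sigma}\langle g(W_\sigma)\rangle_\theta\prod_{u\in\sigma}ds_u. \tag{12}$$

The next lemma is a counterpart, with reversed inequalities, of the volume invariance of planar branched polymers [13]–[15]. It can also be viewed as a statement about total Monge–Ampère mass [16]. We give a direct proof.

**Lemma 1.** *For all positive $s$, we have $\sum_\sigma\mu_\sigma(s)\le1$.*

*Proof:* Removing constraints increases each $\mu_\sigma$, so we may assume that $J$ is finite and spans $\mathbb R^n$. For $t\in(0,\infty)^J$, let $S\triangleq\sum_ut_uu^Tu$. We integrate first over the $s_u$ with $u\notin\sigma$ and then use (12):

$$\begin{aligned}\int_{(0,\infty)^J}e^{-\sum t_us_u}\mu_\sigma(s)\,ds
&=\frac{\Delta_\sigma^2}{\pi^n\prod_{u\notin\sigma}t_u}\int e^{-\operatorname{tr}(WSW^T)}\,dW\\
&=\frac{\Delta_\sigma^2\prod_{u\in\sigma}t_u}{\det S\,\prod_{u\in J}t_u}.\end{aligned}$$

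By the Cauchy–Binet formula, the numerators add up to $\det S$. Thus $\sum_\sigma\mu_\sigma$ has the same Laplace transform as the constant 1 and equals 1 almost everywhere.

Because its defining inequalities are strict, each $\mu_\sigma$ is lower semicontinuous by Fatou's lemma. The sum is therefore at most 1 everywhere. ∎

This is where the number of rows of $W$ is decided. With two rows, the Gaussian integral contains exactly the power of $\det S$ that the Cauchy–Binet formula cancels.

### C. Volumes

For $v\in X$, let $\omega_v(A,\phi)$ be the volume of its weighted Voronoi region $\{c\colon v\in N(c)\}$. If $(A,\phi)$ is generic, let $\delta_v(A,\phi)$ be the total volume of the Delaunay $n$-simplices with vertex $v$, divided by $n+1$. Since both kinds of regions tile space,

$$\sum_{v\in X/\mathbb Z^n}\omega_v=\sum_{v\in X/\mathbb Z^n}\delta_v=1. \tag{13}$$

**Lemma 2.** *For all $A\succ0$ and periodic $\phi$, the pair $(A-W^TW,\phi)$ is generic for almost every $W\in\mathcal W(A)$. For every $v\in X$,*

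$$\omega_v(A,\phi)=\big\langle\delta_v(A-W^TW,\phi)\big\rangle_W. \tag{14}$$

*Proof:* With $A-W^TW$ in place of $A$, (7) is a quadratic equation in $W$, which is nontrivial by (6). There are countably many circuits, so the first claim follows.

Translate $X$ so that $v=0$. Let $J=X\setminus\{0\}$ and

$$s_u(y)\triangleq A[u]+\phi(u)-\phi(0)-yu^T.$$

Let $K$ be the set of $y$ for which $s_u(y)>0$ for all $u\in J$. Under $y=2cA$, it corresponds to the interior of the weighted Voronoi region of $0$. Hence $\operatorname{vol}K=2^n\omega_0\det A$.

For a basis $\sigma\subset J$, let $\mathcal S_\sigma$ be the set of $W\in\mathbb R^{2\times n}$ for which some $y$ satisfies

$$\|uW^T\|^2=s_u(y)\ \ (u\in\sigma),\qquad\|uW^T\|^2<s_u(y)\ \ (u\in J\setminus\sigma). \tag{15}$$

If $W\in\mathcal W(A)$ and $y=2c(A-W^TW)$, then (15) says that $N(c)=\{0\}\cup\sigma$ in the metric $A-W^TW$. The corresponding simplex has volume $\Delta_\sigma/n!$.

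Apply (12) to the indicator of $\mathcal S_\sigma$, and change variables from $(s_u)_{u\in\sigma}$ to $y$. The Jacobian is $\Delta_\sigma$ and the integrand vanishes outside $K$, so

$$\Delta_\sigma\operatorname{vol}\mathcal S_\sigma=\pi^n\int_K\mu_\sigma(s(y))\,dy.$$

Lemma 1 and (10) now give

$$\begin{aligned}\int_{\mathcal W(A)}\delta_0(A-W^TW,\phi)\,dW
&\le\frac1{(n+1)!}\sum_\sigma\Delta_\sigma\operatorname{vol}\mathcal S_\sigma\\
&\le\frac{\pi^n\operatorname{vol}K}{(n+1)!}=\omega_0\operatorname{vol}\mathcal W(A).\end{aligned}$$

Thus $\langle\delta_v\rangle_W\le\omega_v$ for every $v$. By (13), none of these inequalities can be strict. ∎

### D. Second moments

**Theorem 3.** *For every $n\ge1$, every periodic set $X\subset\mathbb R^n$, and every $A\succ0$,*

$$E(A)=\big\langle D(A-W^TW)\big\rangle_W.$$

The proof uses the known facts that $\omega_v$ and $\delta_v$ are the derivatives of $E$ and $D$ with respect to the weight of $v$ [17], [18, Ch. 7].

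*Proof:* For a positive integer $m$, let $Y\triangleq X\cup m^{-1}\mathbb Z^n$. Give the points of $X$ weight 0 and the other points of $Y$ weight $t$, and call this weight function $\phi_t$. Denote the errors of $Y$ by $E_Y$ and $D_Y$.

Fix $t_0>\max_c\min_{u\in X}A[u-c]$. At $t=t_0$, no added point belongs to any $N(c)$, either for $A$ or for any of the smaller metrics $A-W^TW$. The weighted errors of $Y$ then equal the unweighted errors of $X$.

For fixed $x$, the integrands of $E_Y$ and $D_Y$ are minima of affine functions of $t$ with slopes in $[0,1]$. They are Lipschitz, and wherever the derivative exists, it is the probability that an optimal rule rounds $x$ into $Y\setminus X$.

Integrating this probability over $x$ gives $\sum_v\omega_v$ for $E_Y$, where $v$ runs over $(Y\setminus X)/\mathbb Z^n$. In the generic case it gives $\sum_v\delta_v$ for $D_Y$, because a barycentric coordinate has mean $1/(n+1)$ on a simplex. We integrate (14) over $0\le t\le t_0$ and obtain, by Fubini's theorem,

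$$E(A)-E_Y(A,\phi_0)=\big\langle D(A-W^TW)-D_Y(A-W^TW,\phi_0)\big\rangle_W.$$

Since $\phi_0=0$ and $Y\supseteq m^{-1}\mathbb Z^n$, both subtracted terms lie between 0 and $m^{-2}D_{\mathbb Z^n}(A)$. Letting $m\to\infty$ completes the proof. ∎

### E. The cost of unbiased rounding

**Corollary 4.** *Every periodic set satisfies*

$$D(A)\ge\frac{n+3}{n+1}E(A). \tag{16}$$

*If $n\ge3$ and $\langle\cdot\rangle_L$ is the invariant average over all lattices of unit volume, then both mean errors are finite and*

$$\frac{\langle D\rangle_L}{\langle E\rangle_L}=\prod_{j=2}^{n+1}\Big(1+\frac2{jn}\Big). \tag{17}$$

*Proof:* Inequality (16) follows from Theorem 3, the concavity of $D$, and (11).

For (17), write $W=ZB^T$ with $Z$ uniform on $\mathcal W(I_n)$. Then $A-W^TW$ is a Gram matrix of the lattice $L(I_n-Z^TZ)^{1/2}$. The average over $L$ is invariant under $\mathrm{SL}_n(\mathbb R)$, so

$$\langle E\rangle_L=\big\langle\det(I_n-Z^TZ)^{1/n}\big\rangle_Z\,\langle D\rangle_L.$$

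The first factor on the right is evaluated by (9) and (10).

Finally, $E\le n^2/\lambda^2$, where $\lambda$ is the length of a shortest nonzero dual vector [19]. Siegel's mean value theorem [20] gives $\Pr\{\lambda\le\epsilon\}=O(\epsilon^n)$. Hence $\langle E\rangle_L$ is finite for $n\ge3$. ∎

## IV. The NSM Within a Phase

From here on, $X=\mathbb Z^n$ and $\phi=0$.

### A. The differential equation

Let $\partial$ be the symmetric matrix with entries $\frac12(1+\delta_{ij})\,\partial/\partial A_{ij}$, normalized so that $\partial\operatorname{tr}(SA)=S$ for symmetric $S$. Its determinant is a differential operator of order $n$. That it is inverted by an integral over matrices of rank at most two belongs to the theory of Riesz distributions [21, Ch. VII].

**Theorem 5.** *Equation (3) holds on $A\succ0$ in the sense of distributions. In particular, every open phase $P$ satisfies the polynomial identity*

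$$\det(\partial)F_P(A)=\frac{(n+1)!}{2^n}\operatorname{tr}(M_PA). \tag{18}$$

*Proof:* Extend $F$ and $D$ by zero to all symmetric matrices. Both have polynomial growth. By Theorem 3 and (10),

$$F(A)=\frac{(n+1)!}{(2\pi)^n}\int_{\mathbb R^{2\times n}}D(A-W^TW)\,dW$$

for every symmetric $A$. Multiply by $e^{-\operatorname{tr}(SA)}$, where $S\succ0$, and integrate over $A$. The integral over $W$ contributes $\pi^n/\det S$, so the Laplace transforms satisfy

$$\det S\;\hat F(S)=\frac{(n+1)!}{2^n}\hat D(S).$$

The left-hand side is the transform of $\det(\partial)F$. The Laplace transform is injective on tempered distributions supported in the positive semidefinite cone, which proves (3). Restricting to $P$ and using (8) gives (18). ∎

As an example, take $A=\begin{bmatrix}a&b\\b&c\end{bmatrix}$ in the phase $-\min(a,c)<b<0$. Direct integration gives

$$12F=ac(a+c)-2b^2(a+c)-2b^3,\qquad 6D=a+b+c.$$

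The operator $\partial_a\partial_c-\frac14\partial_b^2$ maps $F$ to $(a+b+c)/4=\frac32D$, as predicted.

### B. Identification of the phase

The matrices $M_P$ are a periodic analogue of the vertices of a secondary polytope [18], [22]. By (18), they can be read off from the NSM.

**Corollary 6.** *An open phase $P$ is determined by its polynomial $F_P$. It is the interior of the set of $A\succ0$ at which $\det(\partial)F_P(A)=2^{-n}(n+1)!\,D(A)$.*

*Proof:* Equality holds on $P$. In any other open phase, the unbiased rule of $P$ differs from the unique optimal rule on a set of inputs of positive volume. There, $\operatorname{tr}(M_PA)>D(A)$. The claim follows because the open phases are dense and $P$ is convex. ∎

The proof also shows that $M_P\ne M_{P'}$ for distinct open phases.

## V. Phase Changes

### A. Taylor expansions

Let $\mathcal H$ be a linear space of symmetric matrices. We call a Delaunay cell *$\mathcal H$-stable* if, for every $H\in\mathcal H$, the function $H[u]$ agrees on its vertices with an affine function. Such a cell survives small perturbations in $\mathcal H$. Simplices are always stable.

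**Proposition 7.** *Let $1\le r\le n$, and suppose that all Delaunay cells of $A$ of dimension less than $r$ are $\mathcal H$-stable. Then there is a polynomial $q$ such that*

$$F(A+H)=q(H)+O(\|H\|^{r+1})\qquad\text{as }H\to0\text{ in }\mathcal H. \tag{19}$$

*Proof:* In the coordinates $y=x(A+H)$, the Voronoi region of $A+H$ becomes

$$K(H)\triangleq\{y\colon2yu^T\le A[u]+H[u]\ \text{ for all }u\in\mathbb Z^n\setminus\{0\}\}.$$

For small $H$, a fixed finite set of inequalities suffices. The inequalities that are tight on a face of $K(0)$ of codimension $k$ belong to the nonzero vertices of a $k$-dimensional Delaunay cell with vertex 0. If $k<r$, stability provides a vector $z$ with $H[u]=2zu^T$ at all these vertices. Lemma 11 in Appendix B therefore shows that $\int_{K(H)}y^Ty\,dy$ is a polynomial up to $O(\|H\|^r)$.

The minimizer in (4) is unique for almost every $x$. Hence the gradient of $E$ at $A+H$ is

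$$\int_\Omega x^Tx\,dx=\frac{(A+H)^{-1}\big(\int_{K(H)}y^Ty\,dy\big)(A+H)^{-1}}{\det(A+H)}.$$

This too is a polynomial up to $O(\|H\|^r)$. Integrating along the segment from $A$ to $A+H$ and multiplying by $\det(A+H)$ gives (19). ∎

### B. Crossing a wall

Proposition 7 bounds the smoothness from below. For a matching upper bound, one must rule out cancellation between the many cells that can change at the same wall. Theorem 5 does this.

**Theorem 8.** *Let the open phases $P_+$ and $P_-$ be separated by a wall of rank $r$, lying in the hyperplane $\ell(A)=0$. Then $F_{P_+}-F_{P_-}$ is divisible by $\ell^{r+1}$ but not by $\ell^{r+2}$. Hence, in all small neighborhoods of a point of the wall, the NSM is $C^r$ but not $C^{r+1}$. If $r=n$, then*

$$F_{P_+}(A)-F_{P_-}(A)=\frac{(\operatorname{tr}RA)^{n+1}}{2^n\det R},\qquad R\triangleq M_{P_+}-M_{P_-}. \tag{20}$$

*Proof:* For any $r$, the matrix $R$ in (20) is nonzero. It is normal to the wall because $D$ is continuous, so we may take $\ell(A)=\operatorname{tr}(RA)$. Let $Q\triangleq F_{P_+}-F_{P_-}$.

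Call a point $A$ of the wall *typical* if every rational symmetric $R'$ with $\operatorname{tr}(R'A)=0$ is a multiple of $R$. Typical points are dense in the wall. At such a point, (7) shows that every circuit in a Delaunay cell has $R_\lambda$ proportional to $R$. By (6), every such circuit has dimension $r$.

All cells of dimension less than $r$ are therefore simplices, and Proposition 7 applies with $\mathcal H$ the space of all symmetric matrices. Each of $F_{P_\pm}$ satisfies (19) on a half-ball, with the same $q$. The derivatives of $Q$ up to order $r$ thus vanish at all typical points, and so $\ell^{r+1}$ divides $Q$.

Now use $\ell$ as one coordinate of a linear coordinate system. Then $\partial=R\,\partial/\partial\ell+\partial'$, where $\partial'$ differentiates only in the other coordinates. Since $R$ has rank $r$, the operator $\det(\partial)$ has order at most $r$ in $\partial/\partial\ell$. If $\ell^{r+2}$ divided $Q$, then $\ell^2$ would divide $\det(\partial)Q$. But (18) gives

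$$\det(\partial)Q=\frac{(n+1)!}{2^n}\,\ell. \tag{21}$$

If $r=n$, then $Q=\gamma\ell^{n+1}$ for a constant $\gamma$, because $Q$ has degree $n+1$. In that case $\det(\partial)Q=\gamma\,(n+1)!\,(\det R)\,\ell$, and comparison with (21) gives (20). ∎

### C. Smoothness near an arbitrary lattice

**Theorem 9.** *Let $A\succ0$ lie in no open phase, and let $k$ be the least dimension of a circuit among the vertices of a Delaunay cell of $A$. In the space of all Gram matrices, the NSM is $C^k$ in some neighborhood of $A$ and $C^{k+1}$ in none. Moreover, $k=2$ if the Voronoi region has fewer than $2(2^n-1)$ facets, and $k\ge4$ otherwise.*

*Proof:* In a small ball around $A$, every subdivision refines that of $A$. The circuits at a typical point of a wall in this ball thus lie in cells of $A$, and the wall has rank at least $k$. Any two open phases touching a given point are linked by a chain of walls touching that point. By Theorem 8, their polynomials have equal derivatives there up to order $k$. Hence $F$ is $C^k$ in the ball.

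For the converse, take a $k$-dimensional circuit in a cell $N(c)$, translated so that it contains 0. Let $H$ be positive semidefinite, with the span of the circuit as its kernel. For $t>0$, the function $A[u]-2cAu^T+tH[u]$ is nonnegative on $\mathbb Z^n$. It vanishes exactly at the points of $N(c)$ in that span. Thus $A'=A+tH$ has a $k$-dimensional cell $\tau$ that is not a simplex, and $A'$ can be taken arbitrarily close to $A$.

Choose a small $H'$ such that both $A'\pm H'$ lie in open phases. They triangulate $\tau$ differently, since a common $k$-simplex would force $H'[u]$ to be affine on the vertices of $\tau$. Some wall touching $A'$ therefore changes the triangulation of $\tau$. On this wall, the subdivision of $\tau$ has two different refinements, so one of its cells contains a circuit. The wall has rank at most $k$, and Theorem 8 shows that $F$ is not $C^{k+1}$ near $A'$.

It remains to relate $k$ to the facets. No three points of an ellipsoid are collinear, so $k\ge2$. By Voronoi's criterion [1, Ch. 21], a nonzero $w$ defines a facet exactly when $\pm w$ are the only shortest vectors in $w+2\mathbb Z^n$. If there are fewer than $2(2^n-1)$ facets, some nonzero coset has two shortest pairs $\pm w$ and $\pm w'$. Then $N(w/2)$ contains the parallelogram with vertices $0$, $w$, and $(w\pm w')/2$, so $k=2$.

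Otherwise, let $u$ and $v$ be distinct points of some $N(c)$. For $w\equiv u-v\pmod2$, the lattice points $p_\pm=(u+v\pm w)/2$ satisfy

$$0\le A[p_+-c]+A[p_--c]-A[u-c]-A[v-c]=\tfrac12\big(A[w]-A[u-v]\big).$$

So $u-v$ is shortest in its coset and defines a facet. Any two vertices of a cell are therefore joined by an edge of that cell. In a circuit, the convex hulls of the points with $\lambda_u>0$ and with $\lambda_u<0$ intersect, so neither part can span a face. Each part then has at least three points, and $k\ge4$. ∎

The conjectured optimal lattices in dimensions 13 and 14 have 5 454 and 13 542 facets [5], fewer than the maxima 16 382 and 32 766. In the space of all Gram matrices, the NSM is therefore $C^2$ but not $C^3$ around both.

### D. Parametric lattices

The Gram matrix of a glued product is linear in the squared scale factors of its components. Such families are thus open subsets of linear spaces $\mathcal H$, and their phases are the intersections of phases with $\mathcal H$. By continuity, $F$ is a homogeneous polynomial of degree $n+1$ on each of them.

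**Corollary 10.** *Let two phases that are open in $\mathcal H$ meet along a hyperplane $\ell=0$ of $\mathcal H$, and let $1\le r\le n$. Suppose that on a relatively open part of their common boundary, all Delaunay cells of dimension less than $r$ are $\mathcal H$-stable. Then their polynomials differ by a multiple of $\ell^{r+1}$. If $r=n$, the difference is a constant, possibly zero, times $\ell^{n+1}$.*

*Proof:* By Proposition 7, the difference and its derivatives up to order $r$ vanish on an open part of the hyperplane. The last claim follows from the degree. ∎

Pure powers thus appear whenever only full-dimensional Delaunay cells break. Consider the nine-dimensional family of [4], which consists of the layers $(D_8+jg)\times\{ja\}$ for $j\in\mathbb Z$, where $g=(\frac12,\ldots,\frac12)$. A cell is stable exactly when $j^2$ is affine on its vertices.

Let $a^2=2$, and consider the lattice points nearest to $(c,z)$, where we may assume $0\le z\le a/2$. Layer 0 has a point within squared distance $2+z^2$, since the covering radius of $D_8$ is $\sqrt2$. A layer other than 0 and 1 can match this only if $z=0$ and $c\in D_8+g$, and then the nearest points span a nine-dimensional bipyramid. In every other case $j^2=j$ on the cell. Corollary 10 gives a constant times $(a^2-2)^{10}$, in agreement with the computed result [4, Eq. (4.3)].

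The constant can vanish. Scale the three axes of the face-centered cubic lattice $D_3$ by $\sqrt{1+t}$, $1$, and $\sqrt{1-t}$. At $t=0$, the Delaunay cells are tetrahedra, octahedra, and their faces. The octahedra split along different diagonals for $t>0$ and $t<0$, so a phase change occurs. By Proposition 7 with $r=3$, the polynomials on the two sides differ by $\gamma t^4$. Exchanging the first and last axes replaces $t$ by $-t$, so the difference is odd and $\gamma=0$. The NSM of this family is analytic at the phase change, which shows that Corollary 6 and the upper bound in Theorem 8 do not extend to all families.

## VI. Conclusions

The error of nearest-point quantization is an average of the error of unbiased rounding, and the averaging measure does not depend on the point set. For lattices, Cayley's operator undoes the average and leaves a piecewise linear function whose pieces are the open phases. Every wall is therefore visible in the NSM, at an order fixed by its rank.

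Within parametric families, our condition for high smoothness is only sufficient. It produces expressions of the form (1), and we verified it for one transition in dimension nine. We have not verified it for the 13-dimensional boundary in [5], which would require the Delaunay cells on that boundary. It remains open to characterize the families in which a phase change leaves the NSM analytic.

## Appendix A: The Polynomial of a Phase

Let $K_A\triangleq\Omega A=\{y\colon2yu^T\le A[u]\text{ for all }u\in\mathbb Z^n\}$. In an open phase $P$, this polytope has a fixed face structure, and its vertices are linear in $A$. Hence $F(A)=\int_{K_A}A^{-1}[y]\,dy$ is a rational function on $P$. It suffices to show that it is a homogeneous polynomial of degree $n+1$ on some open subset.

The region $2\Omega$ is a fundamental domain of $2\mathbb Z^n$. The integrals of $A[x]$ and of $\min_uA[u-x]$ over it are therefore $2^{n+2}E$ and $2^nE$. Subtracting them and substituting $y=xA$ gives

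$$3\cdot2^nF(A)=\sum_{u\in\mathbb Z^n}\int_{2K_A\cap(K_A+uA)}\big(2yu^T-A[u]\big)\,dy.$$

Locally in $A$, only finitely many terms and inequalities matter. Each domain has fixed normals and right-hand sides that are linear in $A$. Its candidate vertices, and the slacks of its inequalities at them, are then linear in $A$.

On an open set where all these slacks keep their signs, every domain has a fixed triangulation with vertices linear in $A$. Each simplex contributes its volume, of degree $n$, times the integrand at its centroid, of degree 1. This proves the claim.

## Appendix B: Moving Polytopes

The following lemma is in the spirit of the smoothness theory of multivariate splines [23]. Let

$$K(h)\triangleq\{y\in\mathbb R^d\colon\alpha_j(y)\le b_j+\beta_j(h)\ \text{ for all }j\}$$

be given by finitely many inequalities, with $\alpha_j$ and $\beta_j$ linear. Assume that $K(0)$ is a $d$-dimensional polytope. Call a face of $K(0)$ *stable* if for every $h$ there is a vector $z$ with $\alpha_j(z)=\beta_j(h)$ for all $j$ that are tight on the whole face.

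**Lemma 11.** *Let $1\le r\le d$. If all faces of codimension less than $r$, including $K(0)$ itself, are stable, then for every polynomial $f$, the integral $\int_{K(h)}f\,dy$ is a polynomial in $h$ up to $O(\|h\|^r)$ as $h\to0$.*

*Proof:* An inequality with $\alpha_j=0$ can be dropped for small $h$, since either $b_j>0$, or $b_j=0$ and $\beta_j=0$ by the stability of $K(0)$. The symmetric difference of $K(h)$ and $K(0)$ then has volume $O(\|h\|)$, which proves the case $r=1$.

We proceed by induction, with $r\ge2$. Keep one inequality for each facet of $K(0)$, and call the resulting polytope $K'(h)$. A discarded inequality $j$ that is nowhere tight on $K(0)$ holds on $K'(h)$ for small $h$. Any other discarded inequality is tight exactly on a face $\Phi$ of some codimension $k\ge1$. There are two cases.

- If $k<r$, write $\alpha_j=\sum c_i\alpha_i$ and $b_j=\sum c_ib_i$ with $c_i\ge0$, summing over the kept inequalities that are tight on $\Phi$. Stability gives $\beta_j=\sum c_i\beta_i$, so the inequality holds on all of $K'(h)$.
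- If $k\ge r$, the points of $K'(h)$ that violate it satisfy the linear system defining $\Phi$ up to $O(\|h\|)$. They lie within distance $O(\|h\|)$ of $\Phi$ [24], and their volume is $O(\|h\|^r)$.

We may thus replace $K$ by $K'$. If $K_i'(h)$ denotes its $i$th facet, then

$$\frac d{dt}\int_{K'(th)}f=\sum_i\frac{\beta_i(h)}{\|\alpha_i\|}\int_{K_i'(th)}f. \tag{22}$$

Choose $z_i$ with $\alpha_i(z_i)=1$. The translates $K_i'(h)-\beta_i(h)z_i$ form a family of the same kind in a fixed hyperplane. Its faces of codimension less than $r-1$ are stable, as shown by the vectors $z-\beta_i(h)z_i$.

Expand $f(y+\beta_i(h)z_i)$ in powers of $\beta_i(h)$ and apply the induction hypothesis to each coefficient. Each facet integral in (22) is then a polynomial in $th$ up to $O(\|th\|^{r-1})$. Integrating (22) over $0\le t\le1$ completes the proof. ∎
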